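\documentclass[a4paper,10pt]{article}

\title{Two parity bits suffice for information transmission by anonymous oblivious mobile robots on 8-grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PAR}{\mathit{PAR}}
\newcommand{\st}{{\ast}}

\begin{document}
\maketitle

\begin{abstract}
Yamauchi and Yamashita showed that a connected swarm of $k$ anonymous
oblivious robots can carry $k-14$ bits along an 8-grid with two rows and
$m>k$ columns in at most $(10k-123.5)(m-k)$ steps.
With a second algorithm it can carry $\lfloor k/2\rfloor$ bits in $k(m-k)$ steps.
We give one short proof of a statement that contains both results:
in the same model, for all $m>k\geq 2$, the swarm can carry $k-2$ bits in
$k(m-k)$ steps.
A moving swarm needs to hide only two adjacent bits at a time,
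and two parity checks recover them.
The delay is exactly optimal, and on two rows no larger code has this delay.
We then show that the optimal code size on two rows is $(1+\sqrt2)^k$ up to a
polynomial factor.
Finally, when the grid has more columns than the source $S$ has symbols,
we reduce the bound on the expected swarm size from $H(S)+15$ to $H(S)+2$.
\end{abstract}

\section{Introduction}

A swarm of oblivious robots can store data only in the positions of its members.
These positions are also what the swarm has to change in order to travel.
A swarm that carries a message must therefore keep the message readable after
every single move, together with an indication of which move comes next.

Yamauchi and Yamashita~\cite{YY19} turned this difficulty into a coding problem.
A sender arranges $k$ robots in a connected shape at one vertex of a graph.
The robots move one at a time and stay connected,
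and a receiver reads their shape when they reach another vertex.
The \emph{code size} is the number of messages that can be sent in this way,
and the \emph{transmission delay} is the number of steps it takes.

The main result of~\cite{YY19} is that the 8-grid $G_8(m,2)$,
with $m>k$ columns and two rows, carries one bit per robot up to an additive constant.
Their algorithm $ALG_1$ has code size $2^{k-14}$ and delay at most
$(10k-123.5)(m-k)$ \cite[Lemma~10]{YY19}.
It sends a wave of two full columns through the swarm.
Fourteen robots form a buffer, a temporary memory, a signal and a counter,
which save the bits overwritten by the wave and must be kept synchronized with it.
Their algorithm $ALG_2$, for $k\geq4$, avoids this controller by carrying the
message twice. It has code size $2^{\lfloor k/2\rfloor}$ and delay $k(m-k)$
\cite[Lemma~11]{YY19}.

This paper shows that the overwritten bits need not be saved at all.
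A wave of one full column is an erasure of two adjacent bits at a known position.
One of these bits has an odd index and the other an even index,
so two parity bits, computed once by the sender, determine both.

\medskip
\noindent{\bf Our contributions.~}
We work in the model of~\cite{YY19}, on an 8-grid with at least two rows and with
the sender and the receiver at the two ends of the bottom row.
For a fixed swarm size we assume $m>k\geq2$, as is done there.
\begin{enumerate}
\item
Our main result is a short proof that code size $2^{k-2}$ is attained with
delay $k(m-k)$ (Theorem~\ref{thm:main}).
This implies the guarantees of both $ALG_1$ and $ALG_2$.
\item
No code has a smaller delay, and on two rows no code with this delay is larger
(Lemma~\ref{lem:delay}).
\item
If the delay may be as large as $k(m-k/2)$, the same approach gives code size
$\Omega((1+\sqrt2)^k/k^{10})$ (Theorem~\ref{thm:rate}).
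On two rows this is optimal up to the polynomial factor.
\item
For a source $S$ with fewer than $m$ symbols, we obtain an expected swarm size
below $H(S)+2$, where $H$ is the entropy (Theorem~\ref{thm:var}).
\end{enumerate}

\noindent{\bf Related works.~}
The closest work is~\cite{YY19} itself, and we know of no later proof of its
main result.
We take from it the representation of a bit by the row of a robot,
the one-column wave of $ALG_2$, and the count in Lemma~\ref{lem:count}.
Indeed, $ALG_2$ can be read as correcting erasures with a repetition code,
and our step is to see it in this way and to use a better code.
Earlier, Di Luna et al.~\cite{DFSV18} built a group of oblivious robots that
travels in Euclidean space while storing real numbers in its shape.

The coding tools are classical.
Interleaved parity checks are a standard remedy for a burst of erasures;
see~\cite{HT07,KTXW23} for codes against such bursts.
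The greedy selection in Theorem~\ref{thm:rate} is that of Gilbert~\cite{G52},
applied to insertions and deletions as by Levenshtein~\cite{L66}.
The comparison of the rank of a symbol with its probability in
Theorem~\ref{thm:var} appears in Wyner~\cite{W72} and is also used in~\cite{YY19}.
None of our proofs relies on a cited result.

\medskip
\noindent{\bf Organization of the paper.~}
Section~\ref{sec:prelim} recalls the model.
Section~\ref{sec:fixed} treats swarms of a fixed size.
The main theorem is proved in Section~\ref{sec:main},
using only the three moves listed at the start of Section~\ref{sec:fixed}.
Section~\ref{sec:var} treats swarms of variable size,
and Section~\ref{sec:concl} lists the remaining questions.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Swarm of robots on an 8-grid}

The \emph{8-grid} $G_8(m,n)$ has vertices, or \emph{cells}, $(x,y)$ with
\emph{column} $x\in\{0,\ldots,m-1\}$ and \emph{row} $y\in\{0,\ldots,n-1\}$.
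Two distinct cells are adjacent if they differ by at most one in each coordinate.
A \emph{configuration} of $k$ robots is a set of $k$ cells that induces a
connected subgraph.
In a \emph{move}, one robot goes to an adjacent empty cell,
and the result must again be a configuration.

The robots have neither identifiers nor memory of earlier steps.
Each of them knows the grid, its own cell and the current configuration,
and at most one of them moves in a step.
An \emph{algorithm} is thus a function that assigns to each configuration
one move or no move.
The sequence of configurations that it generates from a given one is a
\emph{behavior}.

\subsection{The grid as a noiseless channel}

The \emph{sender} is $u_S=(0,0)$ and the \emph{receiver} is $u_R=(m-1,0)$.
A configuration is \emph{initial} if it contains $u_S$,
and \emph{terminal} if it contains $u_R$.
Fix an algorithm.
A \emph{codeword} consists of an initial configuration and the first terminal
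configuration of its behavior, provided that there is one.
Its \emph{delay} is the number of steps between the two.
A \emph{code} realized by the algorithm is a set of codewords whose terminal
configurations are pairwise distinct.
The delay of a code is the largest delay of its codewords.
We write $\mu_{G_8(m,n),k}$ for the largest size of a code with $k$ robots,
over all algorithms.

\section{Finite 8-grids}
\label{sec:fixed}

Our algorithms use rows $0$ and $1$ only.
A set of cells in these rows is connected if and only if its columns form an interval.
We describe such a configuration by its position and its \emph{word},
which has one letter for each occupied column, from left to right.
The letter is the bit $b\in\{0,1\}$ if only row $b$ is occupied,
and it is $\st$ if both rows are occupied.

For all words $u,v$ and all bits $a,b$, the following are moves.
Each takes one robot to the next column on its right.
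\begin{description}
\item[Fold,] $ab\,v\to\st\,v$.
The leftmost robot goes to the empty cell of the next column.
\item[Pass,] $u\,\st a\,v\to u\,b\st\,v$.
The robot in row $1-b$ of the displayed $\st$ goes to the empty cell of the next column.
\item[Unfold,] $u\,\st\to u\,ab$.
The robot in row $1-a$ of the last $\st$ goes to row $b$ of the next column,
provided that the grid has such a column.
\end{description}
A fold advances the left end of the swarm by one column,
and an unfold advances the right end.

\subsection{Upper bounds of the code size}

The two lemmas of this subsection serve only to measure how good our codes are.
Let $\lambda=1+\sqrt2$, and let $w_k$ be the number of words with $k$ robots.

\begin{lemma}[{cf.\ \cite[Lemma~9]{YY19}}]
\label{lem:count}
For $k\geq0$ we have $\lambda^{k-1}\leq w_k\leq\lambda^k$.
Hence $\mu_{G_8(m,2),k}\leq\lambda^k$.
\end{lemma}

\begin{proof}
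We have $w_0=1$, $w_1=2$ and, by considering the first letter,
$w_k=2w_{k-1}+w_{k-2}$.
Since $\lambda^2=2\lambda+1$, the bounds follow by induction.
An initial configuration is determined by its word.
\end{proof}

The next lemma sharpens the delay bound $k(m-2k+1)$ given by \cite[Theorem~6]{YY19}.

\begin{lemma}
\label{lem:delay}
Let $m>k\geq2$.
Every codeword with $k$ robots on $G_8(m,n)$ has delay at least $k(m-k)$.
If $n=2$, a code with $k$ robots and delay $k(m-k)$ has size at most $2^{k-2}$.
\end{lemma}

\begin{proof}
Let $x_1\leq\cdots\leq x_k$ be the columns of the robots.
Connectivity gives $x_{i+1}\leq x_i+1$.
So $x_i\leq i-1$ in an initial configuration,
and $x_i\geq(i-1)+(m-k)$ in a terminal one.
A step increases $\sum_i x_i$ by at most one, which proves the first claim.

If equality holds, the swarm starts with one robot in each of the columns
$0,\ldots,k-1$, and every step moves a robot to the right.
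The first robot to move is the leftmost one, since any other would leave a gap.
For $n=2$, the second configuration is therefore $\st v$ on columns
$1,\ldots,k-1$, with $v\in\{0,1\}^{k-2}$.
It determines the terminal configuration.
\end{proof}

\subsection{Lower bound of the code size by two parity checks}
\label{sec:main}

For $k\geq2$, let
\[
Z_k=\Bigl\{z_1\cdots z_k\in\{0,1\}^k \Bigm|
\sum_{i\text{ odd}}z_i\equiv\sum_{i\text{ even}}z_i\equiv0\pmod2\Bigr\}.
\]
Then $|Z_k|=2^{k-2}$.
If one bit or two adjacent bits of $z\in Z_k$ are erased,
each of the two equations has at most one unknown, so $z$ can be recovered.

For $1\leq j\leq k-1$, let
$z^{(j)}=z_1\cdots z_{j-1}\,\st\,z_{j+2}\cdots z_k$
be the word $z$ with $z_jz_{j+1}$ replaced by $\st$.
The \emph{round} of $z$ is the sequence of $k$ moves
\[
z\to z^{(1)}\to z^{(2)}\to\cdots\to z^{(k-1)}\to z.
\]
It consists of a fold, the passes $\st z_{j+2}\to z_j\st$ for $j=1,\ldots,k-2$,
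and an unfold.
It shifts $z$ one column to the right (Figure~\ref{fig:round}).

\begin{figure}[tbp]
\[
\begin{array}{l|ccccccc}
\text{column} & x & x+1 & x+2 & x+3 & x+4 & x+5 & x+6\\ \hline
z       & 1 & 1   & 0   & 1   & 1   & 0   &   \\
z^{(1)} &   & \st & 0   & 1   & 1   & 0   &   \\
z^{(2)} &   & 1   & \st & 1   & 1   & 0   &   \\
z^{(3)} &   & 1   & 1   & \st & 1   & 0   &   \\
z^{(4)} &   & 1   & 1   & 0   & \st & 0   &   \\
z^{(5)} &   & 1   & 1   & 0   & 1   & \st &   \\
z       &   & 1   & 1   & 0   & 1   & 1   & 0
\end{array}
\]
\caption{The round of $z=110110\in Z_6$. Time runs downwards.}
\label{fig:round}
\end{figure}

The algorithm repeats this round.
Since $u_S$ and $u_R$ lie in row $0$,
a robot in an end column of the grid stands in row $0$ whatever its bit is.
Thus, to send $z\in Z_k$, the sender places the word $0z_2\cdots z_k$ on
columns $0,\ldots,k-1$.

\medskip
\noindent{\bf Algorithm $\PAR$}
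\begin{enumerate}
\item
Read the current word. Treat $\st$ as two erased bits,
and a bit in column $0$ or $m-1$ as one erased bit. Recover $z\in Z_k$.
\item
If the word is $z^{(j)}$, make move $j+1$ of the round of $z$.
If it has no $\st$, make the first move.
A robot that enters column $m-1$ takes row $0$.
\end{enumerate}
No robot moves in a terminal configuration,
or in one that does not arise from the sender's configurations.

\begin{theorem}
\label{thm:main}
Let $m>k\geq2$ and $n\geq2$.
Algorithm $\PAR$ realizes a code with $k$ robots on $G_8(m,n)$
of size $2^{k-2}$ and delay $k(m-k)$.
\end{theorem}

\begin{proof}
Fix $z\in Z_k$, and consider $m-k$ consecutive rounds of $z$ starting on
columns $0,\ldots,k-1$.
This is a sequence of $k(m-k)$ moves.
Only its first configuration meets column $0$, and only its last meets column $m-1$.
Replace the first word by $0z_2\cdots z_k$ and the last by $z_1\cdots z_{k-1}0$.
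We still have a sequence of moves,
because a fold accepts any two bits and an unfold can produce any two bits.
It now starts in an initial configuration and ends in its only terminal one.

Every configuration of the sequence, read as in Step~1,
shows $z$ with at most two bits erased, and if there are two they are adjacent.
So Step~1 returns $z$ and Step~2 produces the next configuration.
The sequence is therefore the behavior of $\PAR$.
Its last word also determines $z$,
so the $2^{k-2}$ terminal configurations are distinct.
\end{proof}

Theorem~\ref{thm:main} implies \cite[Lemma~10]{YY19},
since $2^{k-2}>2^{k-14}$ and $k\leq10k-123.5$ for $k\geq14$.
It implies \cite[Lemma~11]{YY19}, since $k-2\geq\lfloor k/2\rfloor$ for $k\geq4$.
It also attains both bounds of Lemma~\ref{lem:delay}.

\subsection{Larger codes with a slightly larger delay}

The gap between the bases $2$ and $\lambda$ was left open in~\cite{YY19}.
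We close it by allowing $\st$ in the message itself.
A round still changes only a few letters at any moment,
so it suffices to choose messages that are far apart.
An \emph{edit} is the insertion or deletion of one letter,
and $\st^e$ denotes $e$ copies of $\st$.

\begin{theorem}
\label{thm:rate}
Let $m>k\geq2$ and $n\geq 2$.
There is a code with $k$ robots on $G_8(m,n)$ of size at least
$\lambda^{k-3}/(4k+40)^{10}$ and delay at most $k(m-k/2)$.
\end{theorem}

\begin{proof}
Consider the words $z=0v0$ with $k$ robots.
There are $w_{k-2}\geq\lambda^{k-3}$ of them.
Write such a word as $z=b_1\st^{e_1}b_2\cdots\st^{e_{\ell-1}}b_\ell$,
with bits $b_j$ and $e_j\geq0$.
Let $z^{(j)}$ now be $z$ with $b_j\st^{e_j}b_{j+1}$ replaced by $\st^{e_j+1}$.
Note that $e$ passes turn $\st^ea$ into $b\st^e$,
where the bit $b$ is arbitrary if $e\geq1$.
We define the round of $z$ as follows, showing only the letters that change.
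\begin{itemize}
\item From $z$ to $z^{(1)}$: passes turn $b_1\st^{e_1}b_2$ into
$b_1b_2\st^{e_1}$, and a fold follows.
\item From $z^{(j)}$ to $z^{(j+1)}$, for $1\leq j\leq\ell-2$:
passes turn $\st^eb_{j+2}$ into $b_j\st^e$, where $e=e_j+e_{j+1}+1$.
\item From $z^{(\ell-1)}$ to $z$: an unfold gives
$\st^{e_{\ell-1}}b_{\ell-1}b_\ell$,
and passes turn this into $b_{\ell-1}\st^{e_{\ell-1}}b_\ell$.
\end{itemize}
The round shifts $z$ by one column in $\ell+2\sum_je_j=k$ moves.
Each $z^{(j)}$ is within three edits of $z$,
and each word of the round is within two edits of $z$ or of some $z^{(j)}$.
Hence, if the rounds of $z$ and $z'$ share a word,
then $z'$ is within ten edits of $z$.

A word of length at most $k+9$ admits at most $4k+39$ edits,
so at most $(4k+40)^{10}$ words are within ten edits of $z$.
Repeatedly select a remaining word $z$ and discard all words within ten edits of it.
This selects at least $\lambda^{k-3}/(4k+40)^{10}$ words,
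no two of whose rounds share a word.

Start each selected word at column $0$, and repeat its round until a robot
reaches $u_R$.
The word begins and ends with $0$ and has between $k/2$ and $k$ letters.
So the first configuration is initial, and at most $m-k/2$ rounds are needed.
No configuration occurs twice in one of these sequences,
because every move goes to the right, and none occurs in two of them.
Mapping each configuration to its successor is therefore an algorithm,
and the terminal configurations are distinct.
\end{proof}

With Lemma~\ref{lem:count} this gives
$\log\mu_{G_8(m,2),k}=k\log\lambda-O(\log k)$ for $m>k\geq2$.
Unlike $\PAR$, this algorithm rests on a greedily chosen table of exponential size.

\section{Variable swarm size code}
\label{sec:var}

Let a source $S$ generate symbols $s_1,\ldots,s_\alpha$ with probabilities
$p_1\geq\cdots\geq p_\alpha>0$.
Its entropy is $H(S)=-\sum_ip_i\log p_i$, with logarithms to base $2$.
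We now allow the codeword of $s_i$ to have its own number $k_i$ of robots.
The robots see how many they are, so they can run a different algorithm for each size.
If the codeword of $s_i$ has delay $d_i$,
the expected swarm size is $K=\sum_ip_ik_i$ and the expected delay is
$D=\sum_ip_id_i$.

\begin{theorem}
\label{thm:var}
Let $n\geq2$ and $m>\lceil\log\alpha\rceil+1$;
the latter holds whenever $m>\alpha$.
There is a code for $S$ on $G_8(m,n)$ with $K<H(S)+2$ and $D<m(H(S)+2)$.
\end{theorem}

\begin{proof}
Let $k_i=\lceil\log i\rceil+1$.
Send $s_1$ by a single robot that walks along row $0$.
For $k\geq2$, at most $2^{k-2}$ indices $i$ have $k_i=k$,
so Theorem~\ref{thm:main} provides their codewords.
Since $ip_i\leq p_1+\cdots+p_i\leq1$, we have $k_i<\log i+2\leq-\log p_i+2$.
Moreover $d_i=k_i(m-k_i)<mk_i$.
Taking expectations gives both bounds.
\end{proof}

This improves the bound $H(S)+15$ of \cite[Theorem~14]{YY19}.
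For every swarm size we have at least as many codewords as either variable size
code of~\cite{YY19}, so no symbol needs more robots than it does there.
The bound $K<2H(S)$ stated in \cite[Theorem~17]{YY19} follows from
Theorem~\ref{thm:var} when $H(S)\geq2$.
That bound needs some restriction on the source,
since $K\geq1$ for every code while $H(S)$ can be arbitrarily small.

\section{Conclusion}
\label{sec:concl}

Viewing the wave as an erasure lets two parity bits replace both the controller
of $ALG_1$ and the second copy in $ALG_2$.
For $m>k\geq2$, the resulting code has the least possible delay,
and on two rows it is a largest code with that delay.

Two questions remain on the code size.
The first is to find the polynomial factor between Lemma~\ref{lem:count} and
Theorem~\ref{thm:rate}, preferably with a code as explicit as $Z_k$.
The second is to find the exponential growth rate of $\mu_{G_8(m,n),k}$ for
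$n\geq3$, where our algorithms make no use of the additional rows.

\begin{thebibliography}{9}

\bibitem{DFSV18}
Giuseppe~A. Di~Luna, Paola Flocchini, Nicola Santoro, and Giovanni Viglietta.
\newblock TuringMobile: A Turing machine of oblivious mobile robots with
limited visibility and its applications.
\newblock In {\em Proceedings of the 32nd International Symposium on
Distributed Computing (DISC 2018)}, pages 19:1--19:18, 2018.

\bibitem{G52}
Edgar~N. Gilbert.
\newblock A comparison of signalling alphabets.
\newblock {\em Bell System Technical Journal}, 31(3):504--522, 1952.

\bibitem{HT07}
Henk D.~L. Hollmann and Ludo M.~G.~M. Tolhuizen.
\newblock Optimal codes for correcting a single (wrap-around) burst of erasures.
\newblock arXiv:0712.2182, 2007.

\bibitem{KTXW23}
Serge Kas~Hanna, Zhiyuan Tan, Wen Xu, and Antonia Wachter-Zeh.
\newblock Codes correcting burst and arbitrary erasures for reliable and
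low-latency communication.
\newblock arXiv:2302.08644, 2023.

\bibitem{L66}
Vladimir~I. Levenshtein.
\newblock Binary codes capable of correcting deletions, insertions, and reversals.
\newblock {\em Soviet Physics Doklady}, 10(8):707--710, 1966.

\bibitem{W72}
Aaron~D. Wyner.
\newblock An upper bound on the entropy series.
\newblock {\em Information and Control}, 20(2):176--181, 1972.

\bibitem{YY19}
Yukiko Yamauchi and Masafumi Yamashita.
\newblock Coding theory for noiseless channels realized by anonymous oblivious
mobile robots.
\newblock arXiv:1905.08526, 2019.

\end{thebibliography}

\end{document}
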